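\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\tG}{\tilde G}
\DeclareMathOperator{\tr}{tr}

\title{Linearized Attention Needs About $2d$ Heads\\ to Escape Spectral Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One head of linearized attention cubes the condition number of the input Gram matrix. This paper asks how many heads a fixed layer needs in order to avoid that amplification on every dataset in $\R^d$. The answer is a classical invariant: the least $\nu(d)$ for which there is a nonsingular bilinear map $\R^d\times\R^d\to\R^{\nu(d)}$. Nonimmersion theorems for real projective spaces give $\nu(d)=2d-O(\log d)$. Among layers that send no single token to zero, exactly $\nu(d)$ heads are needed. Every such layer with fewer heads has a token whose repetition restores cubic growth on any dataset. Among concatenated layers with invertible values and jointly full-rank keys, the best exponent of the condition number descends through $3$, $2$ and $1$. The first step occurs at exactly $2\lfloor (d-1)/2\rfloor$ heads and requires skew-symmetric scores. The second is located to within one head of $\nu(d)$. Gaussian heads remain cubic below $\nu(d)$, while $(2+\eta)d$ of them raise the condition number of every dataset by at most a dimension-free factor. For stacked layers, the best exponent is bounded in the depth if and only if each layer has at least $d$ heads.
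\end{abstract}

\section{Introduction}

The linearized attention map $X\mapsto XX^TX$ turns the Gram matrix $G=XX^T$ into $\tG=G^3$. Minoza, Medina and Iba\~nez \cite{minoza} call the resulting identity $\kappa_d(\tG)=\kappa_d(G)^3$ \emph{spectral amplification}, and they base their account of kernel non-convergence and unstable influence scores on it. Their analysis covers one head. In discussing its limitations, they note that a sum of per-head kernels may be better conditioned than its terms.

For a single known dataset there is no obstacle. One head with query--key matrix $(X^TX)^{-3/2}$ whitens that dataset. An attention layer, however, must use the same weights on contexts that were unknown when the weights were chosen.

\textbf{Central question.} \emph{How many heads does a layer with fixed weights need in order to avoid spectral amplification on all datasets at once?}

The obstruction turns out to be a query and a key to which every head assigns the score zero. Linear algebra produces such a pair when there are fewer than $d$ heads. Topology continues to produce one up to almost $2d$ heads. Between these two counts, a special family of layers amplifies quadratically.

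\subsection{Contributions}

\begin{itemize}
\item \emph{An exact head threshold.} For nonvanishing layers, with value and output matrices of any rank, amplification can be removed with $\nu(d)$ heads and is at least cubic with fewer (Theorem~\ref{thm:threshold}).
\item \emph{A staircase of exponents.} For full-rank layers, the optimal exponent is determined in every dimension $d\ge3$ and for all head counts but at most one (Theorem~\ref{thm:stair}). The location of the first step comes from a rigidity lemma for skew-symmetric bilinear maps.
\item \emph{Random heads and depth.} Gaussian heads pass from cubic to linear behavior at $(2+o(1))d$ heads (Theorem~\ref{thm:gauss}). Deep stacks have a separate threshold at exactly $d$ heads (Theorem~\ref{thm:depth}).
\end{itemize}

\section{Related Work}

\textbf{Conditioning of One Head.} Ji et al.\ \cite{ji} bound the condition number of a linear attention head by a multiple of the cube of the input condition number. Minoza et al.\ \cite{minoza} obtain equality for identity projections and discuss full-rank projections. Dong et al.\ \cite{dong} prove rank collapse at a cubic rate for softmax attention without skip connections. Zhang and Martens \cite{zhang} preserve rank by replacing the softmax with the exponential of a skew-symmetric matrix. In the present paper the architecture is unchanged, and skew-symmetry appears as a necessary condition.

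\textbf{Many Heads.} Saratchandran et al.\ \cite{leaner} propose that additional heads improve conditioning. Their theorem models the head outputs as independent Gaussian blocks, so the input spectrum does not enter. Hron et al.\ \cite{hron} take the number of random heads to infinity, and Hayase and Karakida \cite{hayase} study random multi-head attention in a proportional limit. The lower bounds below apply to all weights in a class, and the upper bounds hold simultaneously for all datasets.

\textbf{Nonsingular Bilinear Maps.} The number $\nu(d)$, often written $d\#d$, has been studied since Stiefel and Hopf; see \cite{shapiro}. No new estimate for it is claimed here. The idea of deriving a count of measurements from the topology of projective spaces appears in quantum tomography \cite{hmw} and in generalized phase retrieval \cite{wangxu}. Those two works are the closest in method. The generic count $2d-1$ and the anti-diagonal map \eqref{eq:anti} are standard in this literature. The hypothesis of Lemma~\ref{lem:rigid} is a form of the abelian-centralizer condition for Lie algebras, cf.\ \cite{klep}.

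\section{Methodology}

\subsection{Multi-Head Linearized Attention}

Throughout, $d\ge3$. A \emph{dataset} is a matrix $X\in\R^{n\times d}$ of rank $d$ with unit rows, for any $n\ge d$. Write $G=XX^T$ and $S=X^TX$. For a positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put $\kappa_d=\lambda_1/\lambda_d$, with $\kappa_d=\infty$ if $\lambda_d=0$.

\begin{definition}[Layer]
A layer with $H$ heads is a map
\begin{equation}\label{eq:layer}
f(X)=\sum_{h=1}^H XM_hX^TXV_h=XA(S),\qquad A(S)=\sum_{h=1}^H M_hSV_h .
\end{equation}
Here $M_h=W_Q^h(W_K^h)^T\in\R^{d\times d}$, and $V_h\in\R^{d\times p}$ is the product of the value and output matrices. The induced Gram matrix is $\tG=f(X)f(X)^T$.
\end{definition}

\begin{definition}[Two Classes of Layers]
A layer is \emph{nonvanishing} if $f(u^T)\neq0$ for every unit vector $u$. A layer is \emph{full-rank} if it is a concatenation
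\[
f(X)=[\,XM_1SW_1,\ \dots,\ XM_HSW_H\,]
\]
with every $W_h\in\R^{d\times d}$ invertible and $\bigcap_h\ker M_h=\{0\}$.
\end{definition}

The map $XX^TX$ belongs to both classes. The first condition is necessary if the output rows are to be normalized on every input, as they are in \cite{minoza}. The second extends the full-rank projections of \cite{minoza} to several heads, and it allows the individual $M_h$ to have low rank.

\begin{remark}[Some Nondegeneracy Is Needed]\label{rmk:degenerate}
Concatenating the $d$ heads $M_h=e_he_1^T$ with $W_h=I$ gives $\tG=\|Se_1\|^2G$. The keys of this layer read only one coordinate, and the layer lies in neither class.
\end{remark}

\subsection{Amplification Exponent}

\begin{definition}[Amplification Exponent]
The exponent $\alpha(f)$ is the infimum of the numbers $a\ge0$ for which some constant $C$ satisfies $\kappa_d(\tG)\le C\,\kappa_d(G)^a$ on all datasets. It is $\infty$ if there is no such $a$.
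\end{definition}

\begin{definition}[Score Map]
The score map of a layer is $B(v,u)=(v^TM_hu)_{h\le H}\in\R^H$, where $v$ is the query and $u$ is the key. A bilinear map is \emph{nonsingular} if it vanishes only when one of its arguments is zero. Let $\nu(d)$ be the least $H$ for which a nonsingular bilinear map $\R^d\times\R^d\to\R^H$ exists.
\end{definition}

\section{Theoretical Analysis}

For nonvanishing layers the argument runs as follows:
\[
\text{subcubic amplification}\ \Longrightarrow\ B\text{ is nonsingular}\ \Longrightarrow\ H\ge\nu(d)=2d-O(\log d).
\]
The last estimate is recorded first.

\begin{proposition}[Classical Bounds]\label{prop:nu}
One has $\max\{d,\,2d-6\log_2d\}\le\nu(d)\le2d-2$. The upper bound is attained when $d-1$ is a power of two.
\end{proposition}

Appendix~\ref{app:nu} derives this from published theorems, chiefly the nonimmersion theorem of Davis \cite{davis}.

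\begin{theorem}[Exact Head Threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] Let $f$ be a nonvanishing layer with $H<\nu(d)$ heads. There is a unit vector $u$, depending only on $f$, such that appending $k$ copies of $u$ to any fixed dataset gives
\[
\kappa_d(G)=\Theta(k),\qquad \kappa_d(\tG)=\Omega(k^3)\qquad(k\to\infty).
\]
In particular $\alpha(f)\ge3$.
\item[(ii)] For $H\ge\nu(d)$ there is a nonvanishing layer with $p=d$ and $\alpha(f)=1$.
\end{enumerate}
\end{theorem}

\emph{Proof idea.} Suppose $B(v,u)=0$. Repeating $u$ drives the top eigenvalue of $\tG$ to order $k^3$ and leaves the response to the query $v$ unchanged. If instead $B$ is nonsingular, the choice $V_h=M_h^T$ makes $A(S)$ comparable to $\tr(S)I$. The proof is in Appendix~\ref{app:threshold}.

\begin{remark}[Few Heads and Row Normalization]
If $H<d$, the proof of (i) applies to any layer and any unit $u$ with $f(u^T)\ne0$. Normalizing the output rows preserves (ii), and it preserves (i) whenever the original rows satisfy $x_i^TA(uu^T)\ne0$, which holds for almost every dataset. In both cases the output rows have norms within a constant factor of one another.
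\end{remark}

A full-rank layer may vanish on single tokens. This can lower the top eigenvalue of $\tG$, and it makes an intermediate exponent possible.

\begin{theorem}[Staircase of Exponents]\label{thm:stair}
Let $\alpha^*(d,H)$ be the infimum of $\alpha(f)$ over full-rank layers with $H$ heads, and let $h_0=2\lfloor(d-1)/2\rfloor$. Then
\[
\alpha^*(d,H)=
\begin{cases}
3, & 1\le H<h_0,\\
2, & h_0\le H\le\nu(d)-2,\\
1, & H\ge\min\{\nu(d),\,2d-3\},
\end{cases}
\]
and the infimum is attained in each case. An explicit layer with $h_0$ heads satisfies $\kappa_d(\tG)\le8d\,\kappa_d(G)^2$. If a full-rank layer has $H<d$ and $\alpha(f)<3$, then all its matrices $M_h$ are skew-symmetric.
\end{theorem}

\emph{Proof idea.} Below $d$ heads, a subcubic exponent forces $B$ to be skew and forces the relation $B(v,u)=0$ to be transitive. Differentiating this relation gives a linear space of commuting matrices whose nonzero members are invertible. Such a space has dimension at most two, which yields $H\ge h_0$. The two possible dimensions are realized by one construction over $\R$ and over $\C$. An exponent below $2$ forces $B$ to become nonsingular when one more head is added. The proof is in Appendix~\ref{app:stair}.

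\begin{remark}[The Remaining Head Count]\label{rmk:gap}
Only $H=\nu(d)-1$ can be missing from the theorem, and there $1\le\alpha^*\le2$. Nothing is missing when $d-1$ is a power of two, because then $\nu(d)-1=2d-3$.
\end{remark}

Random heads do not attain the quadratic plateau. They do give constants that are independent of the dimension once the threshold is passed.

\begin{theorem}[Gaussian Heads]\label{thm:gauss}
Let all entries of $W_Q^h,W_K^h\in\R^{d\times d}$ be i.i.d.\ centered Gaussians, and concatenate the heads with orthogonal $W_h$.
\begin{enumerate}
\item[(i)] Almost surely, $\alpha(f)=3$ if $H<\nu(d)$, and $\alpha(f)=1$ if $H\ge2d-1$.
\item[(ii)] For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that the following holds with probability at least $1-(H+2)e^{-d/2}$.
\begin{itemize}
\item If $H\ge(2+\eta)d$, then $\kappa_d(\tG)\le C_\eta\,\kappa_d(G)$ for all datasets.
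\item If $(1+\eta)d\le H<\nu(d)$, then for every $t\ge1$ some dataset has $\kappa_d(G)=t$ and $\kappa_d(\tG)\ge t^3/(C_\eta d)$.
\end{itemize}
\end{enumerate}
\end{theorem}

\emph{Proof idea.} Net arguments bound $\|B(v,u)\|$ from below on all unit pairs when $H\ge(2+\eta)d$, and on the diagonal when $H\ge(1+\eta)d$. Below $\nu(d)$ a zero of $B$ must exist, and it then lies far from the diagonal. The proof is in Appendix~\ref{app:gauss}.

\begin{theorem}[Depth]\label{thm:depth}
Let $\alpha^*_L(d,H)$ be the infimum of the exponent over compositions of $L$ nonvanishing layers \eqref{eq:layer}, each with $H$ heads and $p=d$. Then
\[
\alpha^*_L(d,H)\ge1+\frac{2L(d-H)}{d-1}\quad\text{if }H<d,
\qquad
\sup_L\alpha^*_L(d,H)<\infty\quad\text{if }H\ge d .
\]
\end{theorem}

\emph{Proof idea.} With $H<d$, every layer is nearly singular on a nearly collinear dataset. With $H\ge d$, each singular layer imposes an equation on the input. For generic weights, no input satisfies more equations than it has parameters. The proof is in Appendix~\ref{app:depth}.

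\section{Explicit Head Counts}

Table~\ref{tab:counts} evaluates Theorem~\ref{thm:stair} in several dimensions, including those of the datasets in \cite{minoza}. The entries follow from the proofs, and no experiments were run.

\begin{table}[h]
\centering
\caption{Head counts for which the optimal full-rank exponent is certified. In the last two rows the second step lies between the displayed ranges (Appendix~\ref{app:nu}).}
\label{tab:counts}
\medskip
\begin{tabular}{lccc}
\toprule
$d$ & $\alpha^*=3$ & $\alpha^*=2$ & $\alpha^*=1$\\
\midrule
3 & 1 & 2 & $\ge3$\\
5 & 1--3 & 4--6 & $\ge7$\\
1025 & 1--1023 & 1024--2046 & $\ge2047$\\
\midrule
784 (MNIST) & 1--781 & 782--1546 & $\ge1565$\\
3072 (CIFAR-10) & 1--3069 & 3070--6098 & $\ge6141$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\textbf{Sensitivity to the context.} The cubic law of \cite{minoza} persists in the worst case far beyond the head counts used in practice. The hard inputs are also simple: any dataset, followed by one repeated token. Above the threshold the situation reverses. For a full-rank layer with a nonsingular score map, the induced kernel lies between two fixed multiples of $\tr(S^2)G$ in the semidefinite order, whatever is inserted into the context.

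\textbf{Exact preservation.} One may ask for $\tG$ to be exactly proportional to $G$ on all datasets. For a full-rank layer with orthogonal values, formula \eqref{eq:form} shows that this happens if and only if $\|B(v,u)\|^2=\|v\|^2q(u)$ for a positive definite quadratic form $q$. The least such $H$ is the answer to Hurwitz's sum-of-squares problem \cite{shapiro}.

\section{Limitations}

\textbf{Architecture.} The results concern linearized attention without softmax or skip connections, and the threshold near $2d$ needs a nondegeneracy condition (Remark~\ref{rmk:degenerate}). They describe the Gram-induced kernel $\tG$. No claim is made about the width required by a ReLU network placed after the layer.

\textbf{Sharpness.} The exponent is a worst-case quantity whose constants may depend on the weights and, in Theorem~\ref{thm:depth}, on the depth. The value of $\alpha^*(d,\nu(d)-1)$ is not determined in general. The bound on $\sup_L\alpha_L^*$ given by the proof is very large and is not claimed to be sharp.

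\section{Conclusion}

Additional heads do remove spectral amplification, but a nondegenerate layer needs $2d-O(\log d)$ of them, for the same reason that real projective spaces cannot be immersed in low dimensions. Skew-symmetric heads reduce the cube to a square at about half that cost, and $2\lfloor(d-1)/2\rfloor$ is the exact number at which a full-rank layer can first do so.

\appendix
\section*{Supplementary Material}

\textbf{Notation.} The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $q_1,\dots,q_d$. Put $T=A(S)A(S)^T$. The minimum and maximum of $\|B(v,u)\|$ over unit vectors $v,u$ are $\beta_-$ and $\beta_+$. Thus $B$ is nonsingular exactly when $\beta_->0$. Implied constants may depend on the weights. A layer can always be padded with heads $M_h=0$.

\section{Theoretical Proofs and Derivations}

\subsection{Reduction to $d\times d$ Matrices}

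Since $\tG=XTX^T$, its $d$ largest eigenvalues $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $S^{1/2}TS^{1/2}$. Hence
\begin{equation}\label{eq:ray}
\mu_d\le\frac{v^TTv}{v^TS^{-1}v}\le\mu_1\qquad(v\ne0),
\end{equation}
and, when $T$ is invertible,
\begin{equation}\label{eq:submult}
\kappa_d(G)/\kappa_d(T)\le\kappa_d(\tG)\le\kappa_d(T)\,\kappa_d(G).
\end{equation}
Both $\kappa_d(G)$ and $\kappa_d(\tG)$ depend only on $S$ up to scale. The same is true for compositions of layers.

Every positive definite $S$ occurs up to scale. Indeed, normalize $\tr S=d$. By the Schur--Horn theorem, $QSQ^T$ has unit diagonal for some orthogonal $Q$, and then $X=QS^{1/2}$ is a dataset with $X^TX=S$.

For concatenated heads, $T=\sum_hM_hSW_hW_h^TSM_h^T$. If the $W_h$ are invertible, this lies between two constant multiples of $\sum_hM_hS^2M_h^T$. The exponent of a full-rank layer therefore does not depend on the $W_h$. For orthogonal $W_h$,
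\begin{equation}\label{eq:form}
v^TTv=\sum_{j=1}^d\lambda_j^2\,\|B(v,q_j)\|^2 .
\end{equation}
In particular $\beta_-^2\tr(S^2)I\preceq T\preceq\beta_+^2\tr(S^2)I$. By \eqref{eq:submult}, a nonsingular score map then gives
\begin{equation}\label{eq:nonsing}
\kappa_d(\tG)\le(\beta_+/\beta_-)^2\,\kappa_d(G)\qquad\text{and}\qquad\alpha(f)=1 .
\end{equation}

\begin{lemma}[Test Datasets]\label{lem:test}
Let $f$ be a full-rank layer. Then $\alpha(f)\ge1$. Suppose that $U\ne\{0\}$ is a subspace, $v\notin U$, and $B(v,u)=0$ for all $u\in U$. Then $\alpha(f)\ge2$. If in addition $B$ is not identically zero on $U\times U$, then $\alpha(f)\ge3$.
\end{lemma}

\begin{proof}
Take $W_h=I$. For any proper nonzero subspace $U$, let $P$ be the orthogonal projector onto $U$ and let $S=P+\varepsilon(I-P)$, so that $\kappa_d(G)=1/\varepsilon$. Let $\varepsilon\to0$. Then
\[
\mu_1=\|S^{1/2}A(S)\|^2\to\|PA(P)\|^2,\qquad \mu_1\ge\varepsilon\|A(S)\|^2=\varepsilon\big(\|A(P)\|^2+o(1)\big).
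\]
The matrix $A(P)=[M_1P,\dots,M_HP]$ is nonzero because the $M_h$ have no common kernel. So $\mu_1=\Omega(\varepsilon)$ always, and $\mu_1=\Omega(1)$ if $B$ is nonzero on $U\times U$.

For the first claim, choose $U$ of dimension at most $2<d$ on which $B$ is nonzero. Applying \eqref{eq:ray} to a unit vector orthogonal to $U$ gives $\mu_d=O(\varepsilon)$.

For the other two claims, \eqref{eq:form} gives $v^TTv=O(\varepsilon^2)$, while $v^TS^{-1}v\ge\|(I-P)v\|^2/\varepsilon$. Thus $\mu_d=O(\varepsilon^3)$.
\end{proof}

\subsection{Proof of the Classical Bounds (Proposition~\ref{prop:nu})}\label{app:nu}

A nonsingular map is injective in each argument, so $\nu(d)\ge d$. For the upper bound, consider the skew-symmetric map with the $2d-3$ coordinates
\begin{equation}\label{eq:anti}
B_s(v,u)=\sum_{i<j,\ i+j=s}(v_iu_j-v_ju_i),\qquad s=3,\dots,2d-1 .
\end{equation}
Every plane has a basis $v,u$ whose first nonzero coordinates are in positions $a<b$, respectively. For this basis $B_{a+b}(v,u)=v_au_b\ne0$. A change of basis multiplies $B$ by a nonzero determinant, so $B$ is nonzero on every independent pair. Appending the coordinate $v^Tu$ gives a nonsingular map. Hence $\nu(d)\le2d-2$.

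The lower bounds use the following published results. Here $b(m)$ is the number of ones in the binary expansion of $m$.
\begin{enumerate}
\item[(a)] (Stiefel--Hopf; see \cite[Theorem 1.1]{wangxu}.) If a nonsingular bilinear map $\R^d\times\R^d\to\R^N$ exists, then $\binom Nk$ is even for $N-d<k<d$.
\item[(b)] (Bott--Milnor \cite{bott}, and Kervaire.) $\nu(d)>d$ unless $d\in\{1,2,4,8\}$.
\item[(c)] (Ginsburg \cite{ginsburg}.) If a nonsingular bilinear map $\R^d\times\R^d\to\R^N$ exists with $N>d$, then $\RP^{d-1}$ immerses in $\R^{N-1}$.
\item[(d)] (Davis \cite{davis}.) For $m\ge1$, $\RP^{2(m+b(m)-1)}$ does not immerse in $\R^{4m-2b(m)}$.
\end{enumerate}
If $d=2^j+1$, then $N=2d-3=2^{j+1}-1$ makes every $\binom Nk$ odd. So (a) gives $\nu(d)=2d-2$.

For $d\notin\{4,8\}$, statements (b)--(d) give
\begin{equation}\label{eq:davis}
\nu(d)\ge4m-2b(m)+2\qquad\text{whenever }2(m+b(m)-1)\le d-1 .
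\end{equation}
Take $r=\lfloor\log_2d\rfloor$ and $m=\lfloor(d-1)/2\rfloor-r+1\ge d/2-r$. If $m\le0$ or $d\in\{4,8\}$, the claimed bound $2d-6\log_2d$ is negative. Otherwise $1\le m<2^r$, so $b(m)\le r$, and \eqref{eq:davis} gives $\nu(d)\ge2d-6r$. \qed

\medskip
The last two rows of Table~\ref{tab:counts} use \eqref{eq:davis} with $(m,b(m))=(388,3)$ and $(1528,7)$.

\subsection{Proof of the Exact Head Threshold (Theorem~\ref{thm:threshold})}\label{app:threshold}

(i) Since $H<\nu(d)$, there are unit vectors with $B(v,u)=0$. They are independent, because otherwise $f(u^T)=\sum_h(u^TM_hu)\,u^TV_h=0$. Appending $k$ copies of $u$ replaces $S$ by $S_k=S+kuu^T$. We have
\[
k\le\lambda_1(S_k)\le k+\lambda_1(S),\qquad \lambda_d(S)\le\lambda_d(S_k)\le\lambda_1(S),
\]
so $\kappa_d(G)=\Theta(k)$.

Let $w\ne0$ be the component of $v$ orthogonal to $u$. By Cauchy--Schwarz,
\[
v^TS_k^{-1}v\ge\frac{(v^Tw)^2}{w^TS_kw}=\frac{\|w\|^4}{w^TSw}.
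\]
Also $v^TA(uu^T)=0$, so $v^TA(S_k)=v^TA(S)$ does not depend on $k$. By \eqref{eq:ray}, $\mu_d=O(1)$. On the other hand, $S_k\succeq kuu^T$ gives
\[
\mu_1=\|A(S_k)^TS_kA(S_k)\|\ge k\,\|kf(u^T)+u^TA(S)\|^2=\Omega(k^3).
\]

(ii) Take $B$ nonsingular and $V_h=M_h^T$. The layer is nonvanishing because $f(u^T)u=\|B(u,u)\|^2$. The matrix $A(S)$ is symmetric, and for unit $v$,
\[
v^TA(S)v=\sum_j\lambda_j\|B(v,q_j)\|^2\in[\beta_-^2\tr S,\ \beta_+^2\tr S].
\]
So $\kappa_d(T)\le(\beta_+/\beta_-)^4$, and \eqref{eq:submult} gives $\alpha(f)=1$. \qed

\subsection{Proof of the Staircase (Theorem~\ref{thm:stair})}\label{app:stair}

The first step of the staircase rests on two lemmas.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $B:\R^d\times\R^d\to\R^H$ be bilinear, skew-symmetric and nonzero. Put $N(v)=\{u:B(v,u)=0\}$. If $B$ vanishes on $N(v)\times N(v)$ for every $v\ne0$, then $H\ge h_0$.
\end{lemma}

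\begin{proof}
\emph{A smallest kernel.} Let $u,v$ be nonzero with $u\in N(v)$. The hypothesis gives $N(v)\subseteq N(u)$. Skew-symmetry gives $v\in N(u)$, so the reverse inclusion also holds and $N(u)=N(v)$.

Choose $u_0\ne0$ so that $N=N(u_0)$ has the least possible dimension $k$. Then $1\le k<d$, since $u_0\in N$ and $B\ne0$. Put $W=N^\perp$, and for $u\in N$ let $R_u=B(u,\cdot)|_W$. For nonzero $u\in N$ we have $N(u)=N$, so $R_u$ is injective. In particular $H\ge d-k$.

\emph{Moving the kernel.} Fix $w\in W$ and put $v_t=u_0+tw$. For small $t$, the map $B(v_t,\cdot)$ is injective on $W$. Its rank on $\R^d$ is at most $d-k$ by the minimality of $k$, so its whole range equals $B(v_t,W)$. For each $u\in N$ there is therefore a unique $\phi_u(t)\in W$ with
\[
B\big(v_t,\,u+\phi_u(t)\big)=0 .
\]
The function $\phi_u$ is smooth, because the pseudoinverse of an injective matrix depends smoothly on the matrix. Moreover $\phi_u(0)=0$. Differentiating at $t=0$ gives $B(w,u)+B(u_0,\dot\phi_u(0))=0$, that is,
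\[
R_{u_0}\dot\phi_u(0)=R_uw .
\]
As $w$ was arbitrary, the range of $R_u$ lies in the range of $R_{u_0}$. So $C_u=R_{u_0}^{-1}R_u$ is a well-defined operator on $W$, and $\dot\phi_u(0)=C_uw$. The operator $C_u$ is linear in $u$ and invertible for $u\ne0$.

\emph{Commutation.} For $u,u'\in N$, both $u+\phi_u(t)$ and $u'+\phi_{u'}(t)$ lie in $N(v_t)$. By hypothesis,
\[
B\big(u+\phi_u(t),\,u'+\phi_{u'}(t)\big)=0 .
\]
Differentiating at $t=0$ gives $R_uC_{u'}w=R_{u'}C_uw$. Hence $C_uC_{u'}=C_{u'}C_u$.

\emph{Conclusion.} The commuting operators $C_u$ have a common eigenvector in $W\otimes\C$. Its eigenvalue is a real-linear map $N\to\C$, which is injective because $C_u$ is invertible for $u\ne0$. Thus $k\le2$.

If $k=1$, then $H\ge d-1\ge h_0$. If $k=2$, then $\det C_u$ has constant sign on the connected set $N\setminus\{0\}$. Since $\det C_{-u}=(-1)^{d-2}\det C_u$, the dimension $d$ is even, and $H\ge d-2=h_0$.
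\end{proof}

\begin{lemma}[A Quadratic Layer]\label{lem:quad}
There is a full-rank layer with $h_0$ heads such that $\kappa_d(\tG)\le8d\,\kappa_d(G)^2$ for all datasets.
\end{lemma}

\begin{proof}
For odd $d$, work over $\R$. For even $d$, identify $\R^d$ with $\C^{d/2}$ and work over $\C$. Let $\ell$ be the last coordinate, and define
\[
B(v,u)=\ell(u)\,v-\ell(v)\,u .
\]
This map takes values in $\ker\ell$, whose real dimension is $h_0$. Its real coordinates define $h_0$ heads, and we take $W_h=I$.

For $u\ne0$, the map $B(\cdot,u)$ is nonzero. If $\ell(u)=0$, take $v$ with $\ell(v)=1$. Otherwise take any nonzero $v\in\ker\ell$. So the layer is full-rank. By skew-symmetry and \eqref{eq:form}, $T$ is positive definite.

Write $a\odot b=ab^T+ba^T$, without complex conjugation. Then $\|a\odot b\|_F^2=2\|a\|^2\|b\|^2+2|a^*b|^2$, which lies between $2\|a\|^2\|b\|^2$ and $4\|a\|^2\|b\|^2$. Expanding the six terms shows that
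\[
v\odot B(x,y)+x\odot B(y,v)+y\odot B(v,x)=0 .
\]
For unit vectors $v,x,y$, it follows that $\sqrt2\,\|B(x,y)\|\le2\|B(v,x)\|+2\|B(v,y)\|$. Hence
\begin{equation}\label{eq:tri}
\|B(x,y)\|^2\le4\|B(v,x)\|^2+4\|B(v,y)\|^2 .
\end{equation}

Let $\tau>0$ be the smallest eigenvalue of $T$, with unit eigenvector $v$. Put $b_j=\|B(v,q_j)\|$, so that $\tau=\sum_j\lambda_j^2b_j^2$. Then $\mu_d\ge\lambda_d\tau$. By \eqref{eq:form} and \eqref{eq:tri},
\[
\mu_1\le\tr(ST)=\sum_{i,j}\lambda_i\lambda_j^2\|B(q_i,q_j)\|^2
\le4\sum_{i,j}\lambda_i\lambda_j^2\,(b_i^2+b_j^2)
\le4d\Big(\frac{\lambda_1^2}{\lambda_d}+\lambda_1\Big)\tau .
\]
Dividing gives $\mu_1/\mu_d\le8d\,(\lambda_1/\lambda_d)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
\emph{The cubic range.} One identity head has exponent $3$. Now let $f$ be full-rank with $H<d$ and $\alpha(f)<3$.

Suppose $B(u,u)\ne0$ for some $u$. Since $H<d$, some $v\ne0$ has $B(v,u)=0$, and $v\notin\R u$. Lemma~\ref{lem:test} with $U=\R u$ gives $\alpha(f)\ge3$, a contradiction. So $B$, and with it every $M_h$, is skew-symmetric.

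Suppose next that $v\ne0$ and that $u_1,u_2\in N(v)$ satisfy $B(u_1,u_2)\ne0$. Let $U$ be their span. If $v=a_1u_1+a_2u_2$, then $B(v,u_1)=B(v,u_2)=0$ forces $a_1=a_2=0$. So $v\notin U$, and Lemma~\ref{lem:test} again gives a contradiction. Lemma~\ref{lem:rigid} therefore applies, and $H\ge h_0$. As $h_0<d$, this proves the first case.

\emph{The quadratic range.} Lemma~\ref{lem:quad} gives $\alpha^*\le2$ for $H\ge h_0$. If $\alpha(f)<2$, then Lemma~\ref{lem:test} with $U=\R u$ shows that $B(v,u)\ne0$ for all independent $v,u$. The map $(v,u)\mapsto(B(v,u),v^Tu)$ is then nonsingular, so $H+1\ge\nu(d)$. This proves the second case.

\emph{The linear range.} Lemma~\ref{lem:test} gives $\alpha^*\ge1$, and \eqref{eq:nonsing} gives equality for $H\ge\nu(d)$. For $H=2d-3$, use the map \eqref{eq:anti} with $W_h=I$. It is skew-symmetric and nonzero on independent pairs, so the layer is full-rank. By compactness of the set of orthonormal pairs,
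\[
\|B(v,u)\|^2\asymp\|v\|^2\|u\|^2-(v^Tu)^2 .
\]
By \eqref{eq:form}, $T$ lies between constant multiples of $\tr(S^2)I-S^2$. So $S^{1/2}TS^{1/2}$ lies between constant multiples of a matrix with eigenvalues $\lambda_i\sum_{j\ne i}\lambda_j^2$. Up to a factor $d$, these equal $\lambda_1\lambda_2^2$ for $i=1$ and $\lambda_1^2\lambda_i$ for $i\ge2$. All of them lie in $[\lambda_1\lambda_2\lambda_d,\ d\lambda_1^2\lambda_2]$. Hence $\kappa_d(\tG)=O(\lambda_1/\lambda_d)$.
\end{proof}

\subsection{Proof for Gaussian Heads (Theorem~\ref{thm:gauss})}\label{app:gauss}

(i) The tuple $M=(M_h)$ has a density on $\R^{Hd^2}$, and $M_1$ is almost surely invertible. So the layer is full-rank. Also $\lambda_d^2\sum_hM_hM_h^T\preceq T\preceq\lambda_1^2\sum_hM_hM_h^T$, so $\alpha(f)\le3$ by \eqref{eq:submult}.

The triples $(M,v,u)$ with $v,u$ unit and $B(v,u)=0$ form a manifold of dimension $Hd^2-H+2d-2$. For $H\ge2d-1$, its projection to $\R^{Hd^2}$ has measure zero, and \eqref{eq:nonsing} applies almost surely.

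The same count with $v=u$ shows that, for $H\ge d$, almost surely $B(u,u)\ne0$ for all unit $u$. If $d\le H<\nu(d)$, there is thus a pair of unit vectors with $B(v,u)=0$ and $B(u,u)\ne0$. If $H<d$, such a pair exists almost surely with $u=e_1$. In both cases Lemma~\ref{lem:test} gives $\alpha(f)\ge3$.

\medskip
(ii) Condition numbers are unchanged by scaling, so let the entries of $W_Q^h$ have variance $1$ and those of $W_K^h$ have variance $1/d$. Three standard facts are used \cite{vershynin}:
\begin{itemize}
\item $\Pr(\|W_K^h\|>3)\le e^{-d/2}$;
\item a standard Gaussian $g\in\R^H$ has $\Pr(\|g\|>5\sqrt H)\le e^{-8H}$;
\item the unit sphere of $\R^d$ has a $\rho$-net of size at most $(1+2/\rho)^d$.
\end{itemize}
For fixed unit $v,u$ and given the key matrices, the coordinates of $B(v,u)$ are independent centered Gaussians with variances $\|(W_K^h)^Tu\|^2$.

\emph{Upper bound on scores.} Condition on key matrices that all have norm at most $3$. The number $\beta_+$ is at most twice the maximum of $\|B\|$ over pairs from a $1/4$-net. Since $H\ge d$, it follows that $\beta_+\le30\sqrt H$ except with probability $81^de^{-8H}\le e^{-d}$.

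\emph{Lower bound on scores.} Without conditioning, the coordinates of $B(v,u)$ are independent. Their densities are bounded by
\[
(2\pi)^{-1/2}\,\mathbb E\|(W_K^h)^Tu\|^{-1}\le\Big(\frac{d}{2\pi(d-2)}\Big)^{1/2}\le1 .
\]
A ball of radius $s\sqrt H$ in $\R^H$ has volume at most $(5s)^H$, so $\Pr(\|B(v,u)\|\le s\sqrt H)\le(5s)^H$.

Let $\rho\le1/305$. If $\beta_+\le30\sqrt H$ and $\beta_-\le\rho\sqrt H$, then some pair from a $\rho$-net has $\|B\|\le61\rho\sqrt H$. For $H\ge(2+\eta)d$, this has probability at most
\[
(3/\rho)^{2d}(305\rho)^{(2+\eta)d}\le e^{-d},
\]
provided $\rho=\rho(\eta)$ is small enough. Outside these events, \eqref{eq:nonsing} gives the first claim with constant $(30/\rho)^2$.

\emph{The cubic bound.} For $H\ge(1+\eta)d$, run the same argument on the diagonal $v=u$. The failure probability becomes $(3/\rho)^d(305\rho)^{(1+\eta)d}\le e^{-d}$ for small $\rho(\eta)$. So we may assume that $\|B(u,u)\|\ge\rho\sqrt H$ for all unit $u$.

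Since $H<\nu(d)$, there are unit vectors with $B(v,u)=0$. Let $\theta$ be the angle between them. Then
\[
\rho\sqrt H\le\|B(u,u)\|=\|B(u-(u^Tv)v,\,u)\|\le\beta_+\sin\theta,
\]
so $\sin\theta\ge\rho/30$. Take $S=uu^T+t^{-1}(I-uu^T)$. By \eqref{eq:ray} and \eqref{eq:form},
\[
\mu_1\ge\|B(u,u)\|^2\ge\rho^2H,\qquad \mu_d\le\frac{d\,\beta_+^2\,t^{-2}}{t\sin^2\theta}.
\]
Hence $\kappa_d(\tG)\ge(\rho/30)^4\,t^3/d$. In either case the total failure probability is at most $He^{-d/2}+2e^{-d}$. \qed

\subsection{Proof for Deep Stacks (Theorem~\ref{thm:depth})}\label{app:depth}

Let $A_l$ be the linear map $A$ of layer $l$. The second-moment matrices evolve by
\[
S_l=A_l(S_{l-1})^T\,S_{l-1}\,A_l(S_{l-1}),
\]
and the output has $\kappa_d(\tG)=\kappa_d(S_L)$.

\emph{Fewer than $d$ heads.} Start from $S_0=z_0z_0^T+\varepsilon(I-z_0z_0^T)$ with $z_0$ a unit vector. By induction,
\[
S_l=z_lz_l^T+O(\varepsilon),\qquad z_l^T=z_{l-1}^TA_l(z_{l-1}z_{l-1}^T).
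\]
Each $z_l$ is nonzero because the layers are nonvanishing. A matrix $A(zz^T)=\sum_h(M_hz)(z^TV_h)$ has rank at most $H$. So $A_l(S_{l-1})$ is bounded and has at least $d-H$ singular values of size $O(\varepsilon)$. It follows that
\[
\det S_L=O\big(\varepsilon^{\,d-1+2L(d-H)}\big),\qquad\lambda_1(S_L)=\Theta(1).
\]
The inequality $\lambda_d(S_L)^{d-1}\le\det S_L/\lambda_1(S_L)$ now gives the stated exponent.

\emph{At least $d$ heads.} Let $\Omega\subset\R^{Hd^2}$ be the set of tuples $M$ with $B(u,u)\ne0$ for all unit $u$. It is open and semialgebraic, and it contains every tuple with $M_1=I$. For $M\in\Omega$ take $V_h=M_h^T$. The resulting layer is nonvanishing, and $A_M(S)=\sum_hM_hSM_h^T$ satisfies $A_M(I)\succ0$.

Let $\mathcal S$ be the compact set of positive semidefinite matrices of trace one. Its dimension is $D=d(d+1)/2-1$. For $S\in\mathcal S$,
\[
\tr\big(SA_M(S)\big)=\sum_{i,j}\lambda_i\lambda_j\|B(q_i,q_j)\|^2>0,
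\]
so $A_M(S)SA_M(S)\ne0$. After normalizing traces, the recursion is therefore a continuous semialgebraic map $\mathcal S\times\Omega\to\mathcal S$.

For fixed $S\in\mathcal S$, the polynomial $M\mapsto\det A_M(S)$ is not identically zero. Indeed, choose $u$ with $u^TSu>0$, and take $M_h=e_hu^T$ for $h\le d$ and $M_h=0$ otherwise. Then $A_M(S)=(u^TSu)I$.

For $J\subseteq\{1,\dots,L\}$ with $|J|=D+1$, define
\[
Z_J=\big\{(S_0,M^1,\dots,M^L)\in\mathcal S\times\Omega^L:\ \det A_{M^l}(S_{l-1})=0\text{ for all }l\in J\big\}.
\]
The matrix $S_{l-1}$ depends only on $S_0,M^1,\dots,M^{l-1}$. Given these, the condition at $l\in J$ confines $M^l$ to a set of dimension at most $Hd^2-1$. The dimension of a semialgebraic set is at most that of its image under a projection plus the largest dimension of a fiber, and projections do not increase dimension \cite{bcr}. Applying this one layer at a time gives
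\[
\dim Z_J\le D+LHd^2-(D+1)<LHd^2 .
\]
So the weights can be chosen in $\Omega^L$ outside the projections of the finitely many sets $Z_J$.

For such weights, every $S_0\in\mathcal S$ makes at most $D$ of the matrices $A_{M^l}(S_{l-1})$ singular. If $L>D$, the $(D+1)$-st smallest of their least eigenvalues is a positive continuous function on $\mathcal S$, so it is bounded below. Their norms are bounded above. Hence there is a constant $C$ such that, for every input, all but at most $D$ layers satisfy $\kappa_d(A_{M^l}(S_{l-1}))\le C$. This statement is trivial if $L\le D$.

Finally let $S_0\succ0$. The inequalities $\lambda_d(S)A_M(I)\preceq A_M(S)\preceq\lambda_1(S)A_M(I)$ show that every $S_l$ is positive definite and that every layer satisfies $\kappa_d(A_{M^l}(S_{l-1}))=O(\kappa_d(S_{l-1}))$. Since
\[
\kappa_d(S_l)\le\kappa_d\big(A_{M^l}(S_{l-1})\big)^2\,\kappa_d(S_{l-1}),
\]
at most $D$ layers can cube the condition number, and the others multiply it by at most a constant. Therefore $\alpha_L^*(d,H)\le3^D$ for every $L$. \qed

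\end{document}
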